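# The Exact Trade-off between Rate, Leakage and Key Errors in Quantum Encrypted Control with Fresh Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum encrypted control, the sensor and the actuator draw fresh keys from entangled pairs, and noise makes their key bits disagree with some probability $p$. Ren, Quevedo, Sukkarieh and Shi showed that one realization, with real-valued ciphertexts, stays stable for small $p$. This paper determines how large $p$ can be when the ciphertext rate is limited. We consider disturbance-free linear plants with exactly measured state, allow arbitrary memory and key lengths, and require confidentiality to survive the exposure of all earlier keys. Let $R$ and $\Lambda\le R$ be the time-averaged ciphertext and leakage rates, and let $H_k$ be the sum of the $k$ largest growth exponents of the plant. Up to the case of equality, mean-square stabilization is possible if and only if
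$$H_k<\Lambda+\frac{k(1-2p)^2}{k+8p(1-p)}\,(R-\Lambda)\qquad\text{for every }k.$$
For depolarized pairs, the lower bound also holds under arbitrary collective measurements within each time step. At $\Lambda=0$ it is attained with ciphertexts that are exactly independent of the state and input trajectories. The constructions use very long keys and transmit in bursts, so they establish a limit and are not practical designs.

## 1 Introduction

Encrypted control hides the signals of a feedback loop from the network and from the controller [2, 3]. In [1], Ren, Quevedo, Sukkarieh and Shi proposed quantum encrypted control ($\mathsf{QEC}$), where entangled pairs give the sensor and the actuator a new key at every step. They described the design problem as a trilemma between confidentiality, robustness and efficiency. For an exponential–logarithmic realization, they found a sufficient bound on the key-error probability $p$, and they separately analyzed quantized ciphertexts with error-free keys. The architecture was extended to explicit model predictive control in [4].

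Limited communication has been studied at length without secrecy. Over a noiseless link, the critical rate is the topological entropy of the plant [5]. In [6], stabilization over a noisy link was characterized by anytime capacity. In [7], the optimal anytime reliability with feedback was attained for symmetric channels with an error-free side link. Conditions indexed by groups of modes appeared in [8], and adaptive scheduling of modes was used in [9].

Noisy keys have been studied without control. When correlated bits are abundant, the communication needed to agree on a key is governed by hypercontractivity [10, 11], and the same is true of common randomness from depolarized pairs [12]. Combined with a one-time pad, key agreement costs $(1-2p)^{-2}$ ciphertext bits per secret bit when only a vanishing error probability is required.

These results do not say how far the threshold of [1] can be raised on a link of finite rate, for two reasons. First, an unstable plant amplifies rare runs of key errors, so a vanishing error probability does not control the second moment. Second, the usual remedy is to announce decoding failures over a reliable side link. Such announcements depend on the history of the loop, and perfect secrecy forbids them.

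In this paper, we determine the limit for the model of Section 2, with efficiency measured by the ciphertext rate. The contributions are as follows.

- **(i)** We prove a lower bound for all realizations in this model, whatever their memory and key length. For depolarized pairs it covers collective measurements within each step.
- **(ii)** We attain the bound at every positive leakage rate, and also with exactly zero leakage. The latter needs a rewinding protocol in which the failure announcements are themselves encrypted with noisy keys.
- **(iii)** We obtain closed forms for the critical key-error probability and the minimum rate. Under perfect secrecy, the rate is not a function of the topological entropy. For exponentially unstable plants it exceeds the cost of key agreement plus a one-time pad, by a factor that can approach three.

Several tools are borrowed. The lower bound uses the quantum reverse hypercontractive inequality of [13]. Pointing to an unusually favorable part of a shared source is an idea found in [11, 14]. List decoding with acknowledgments comes from [7], signaling through the plant from [6], and rewinding from interactive coding [15]. Our scheduler is the classical longest-queue-first rule.

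Section 2 defines the problem, Section 3 states the lower bound, and Section 4 constructs matching realizations. Section 5 evaluates the trade-off and Section 6 concludes. The proofs are in the Appendix.

**Notations.** Rates are in nats unless stated otherwise. We write $\mathsf E$ for expectation, $y_+=\max\{y,0\}$, and $\operatorname{clip}$ for projection onto $[-1,1]$. The letter $C$, without a subscript, denotes a constant independent of time.

## 2 Preliminaries and Problem Definition

### 2.1 Networked System

The plant is
$$\mathbf x(t+1)=\mathbf A\mathbf x(t)+\mathbf B\mathbf u(t),\qquad \mathbf x(t)\in\mathbb R^n, \tag{1}$$
where $(\mathbf A,\mathbf B)$ is stabilizable and $\mathbf B\ne0$. The initial state has a bounded density with bounded support. As in [1], the sensor measures $\mathbf x(t)$ exactly. Order the eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and put
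$$h_i=\ln\max\{1,|\lambda_i|\},\qquad H_k=h_1+\dots+h_k .$$
The topological entropy is $H_n$.

### 2.2 Quantum Keys and Realizations

**Assumption 1 (Key errors).** At time $t$ the sensor obtains a uniform key in $\{\pm1\}^{w_t}$. The actuator's key differs from it in each position independently with probability $p\in(0,\frac12)$. This pair of keys is independent of the past, and the controller and the eavesdropper have no prior information about it.

This is the error model of [1, Lemma 1] with unbiased bits. We set
$$\rho=1-2p,\qquad \sigma^2=1-\rho^2,\qquad \kappa_k=\frac{k\rho^2}{k+2\sigma^2}. \tag{2}$$

A *realization* fixes finite key lengths $w_t$ and alphabet sizes $L_t$ in advance. At time $t$:

1. The sensor sends a ciphertext $C_t\in\{1,\dots,L_t\}$, computed from its keys and measurements so far.
2. The controller, which holds no key, forwards any function of the ciphertexts so far.
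3. The actuator computes $\mathbf u(t)$ from its keys and everything it has received.

All parties may use private coins. We write $\omega$ for those of the controller and the actuator. A realization is *stabilizing* if $\mathsf E\|\mathbf x(t)\|^2\to0$.

### 2.3 Rate and Leakage

A security property emphasized in [1] is that exposing the keys and plaintexts of some steps does not compromise the others. We impose this for earlier steps. Let $\mathcal F_t$ be generated by $\mathbf x(0)$, $\omega$, and all keys and ciphertexts from before time $t$. It determines $\mathbf x(0),\dots,\mathbf x(t)$.

**Definition 1.** A realization has leakage sequence $(\ell_t)$ if there are distributions $Q_t$, depending only on earlier ciphertexts, such that
$$\mathbb P(C_t=c\mid\mathcal F_t)\le e^{\ell_t}Q_t(c)\qquad\text{for all }c,t. \tag{3}$$
It is *perfectly secret* if this holds with every $\ell_t=0$. For $0\le\Lambda\le R$, it is an *$(R,\Lambda)$-realization* if
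$$\limsup_{t\to\infty}\frac1t\sum_{j<t}\ln L_j\le R,\qquad \limsup_{t\to\infty}\frac1t\sum_{j<t}\ell_j\le\Lambda .$$

Condition (3) bounds the maximal leakage [16]. The first $t$ ciphertexts multiply the probability of guessing any function of $\mathbf x(0)$ by at most $\exp\sum_{j<t}\ell_j$.

Conditioning on $\mathcal F_t$ is important. The actuator can signal its key to the sensor through the plant, and the sensor could later use it as an error-free pad. Definition 1 counts such a ciphertext as leakage, because an exposed old key would decrypt it. Our lower bound is not claimed for weaker notions of secrecy.

The problem is to find the triples $(R,\Lambda,p)$ that admit a stabilizing realization.

## 3 A Lower Bound under Quantum Key Errors

We prove the bound in a model that gives both parties more freedom.

**Assumption 2 (Depolarized pairs).** At time $t$ the sensor and the actuator receive $w_t$ fresh pairs, each in the state
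$$\rho\,|\psi^*\rangle\langle\psi^*|+(1-\rho)\,I/4,\qquad |\psi^*\rangle=(|00\rangle+|11\rangle)/\sqrt2 .$$
Each party applies one finite-outcome measurement jointly to its $w_t$ qubits, chosen using everything it knows. The actuator measures after receiving the current message. Only classical records are kept, and they take the place of the keys in $\mathcal F_t$.

Measuring in the computational basis gives Assumption 1. For the imperfect pure states of [1], our bound applies to the measured keys of Assumption 1 and does not cover other measurements.

**Theorem 1.** Under Assumption 1 or 2, every $(R,\Lambda)$-realization satisfies, for $k=1,\dots,n$,
$$\liminf_{t\to\infty}\frac1t\ln\big(1+\mathsf E\|\mathbf x(t)\|^2\big)\ \ge\ \frac2k\Big(H_k-\Lambda-\kappa_k(R-\Lambda)\Big).$$
In particular, stabilization requires $H_k\le\Lambda+\kappa_k(R-\Lambda)$ for every $k$.

The proof is in Appendix A. There is one condition for each $k$ because a shortage of information can be spread over the $k$ fastest modes. The fewer modes share it, the more it increases the second moment.

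## 4 Realizations Attaining the Bound

Throughout this section Assumption 1 holds, and
$$H_k<\Lambda+\kappa_k(R-\Lambda),\qquad k=1,\dots,n. \tag{4}$$
The controller only relays ciphertexts. The actuator knows the plant and a gain $\mathbf K$ for which $\mathbf A+\mathbf B\mathbf K$ is Schur stable.

### 4.1 A Tournament Cipher

The sensor encrypts by pointing to a part of the key that already resembles its message. Fix an integer $m\ge2$, a real $a>0$, a positive integer $\nu$, and a power of two $M$. Put
$$s=\sqrt{2a},\qquad L=\lceil e^{(1+1/m)a}\rceil .$$
A *cell* consists of $\nu$ key positions. Its value for either party is the sum of that party's signs divided by $\sqrt\nu$. The actuator's value is called the *reading*.

> **Tournament cipher of depth $m'\in\{1,m\}$.**
>
> 1. Split the key into $L^{m'}$ blocks. Each block has one *control cell* and $m'$ groups of $M$ cells.
> 2. Before looking at the key, the sensor assigns to each round $l=1,\dots,m'$ a cell and a direction, maximize or minimize. A possibly empty initial run of rounds uses the control cell, all in one direction. Each later round $l$ uses a cell of group $l$.
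> 3. In each round, divide the surviving blocks into consecutive sets of $L$. From each set keep the block in which the sensor's value of the assigned cell is extreme in the assigned direction. Break ties uniformly at random.
> 4. The ciphertext is the index of the winning block. The actuator takes all readings in that block.

Let $Y_0$ be the reading of an unselected cell. For $j\ge1$, let $Y_j$ be the reading of the cell with the largest sensor value among $L^j$ independent cells.

**Lemma 1.** Given the past and the sensor's assignments, the following hold.

**(i)** The ciphertext is uniform and independent of both parties' bits in the winning block.

**(ii)** The readings are independent. A cell maximized in $j$ rounds has the law of $Y_j$, a cell minimized in $j$ rounds has the law of $-Y_j$, and an unused cell has the law of $Y_0$.

**(iii)** For fixed $m$, all large $a$, and then all large $\nu$,
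$$\mathbb P\big(Y_j\le\rho s\sqrt j-y\big)\le2e^{-y^2/(2\sigma^2)}\qquad(1\le j\le m,\ \ 0\le y\le2s\sqrt m), \tag{5}$$
$$\mathsf Ee^{-\lambda Y_1}\le2e^{-\lambda\rho s+\lambda^2\sigma^2/2}\qquad(0\le\lambda\le2s). \tag{6}$$

The proof is in Appendix B. From now on $a$ and $\nu$ are large enough for (5) and (6).

### 4.2 A Realization with Positive Leakage

Let $\hat{\mathbf x}_0(t)$ be the actuator's estimate of $\mathbf x(0)$ from the messages before time $t$. Fix $\mathbf u_*$ with $\mathbf B\mathbf u_*\ne0$. The actuator applies
$$\mathbf u(t)=\mathbf K\Big(\mathbf A^t\hat{\mathbf x}_0(t)+\sum_{j<t}\mathbf A^{t-1-j}\mathbf B\mathbf u(j)\Big)+e^{-t}I_t\,\mathbf u_* , \tag{7}$$
where the bounded integer $I_t$ encodes the readings taken at time $t$, if any. By induction, the sensor can compute the first term of (7), and it recovers $I_t$ from $\mathbf x(t+1)$. It therefore knows every reading one step later.

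Write $\mathbf x(0)$ in a real Jordan basis, with coordinate $i$ belonging to $\lambda_i$, and rescale each coordinate into $[0,1)$. *Stream $i$* is the binary expansion of coordinate $i$, cut into packets of $\log_2M$ digits.

> **Reference protocol, with integers $J\ge1$, $d\ge0$ and rates $\eta_1\ge\dots\ge\eta_n>0$.**
>
> Packets are sent one at a time, each over one or more *periods*. A period has three parts.
>
> 1. There are $J$ *data slots*. A data slot is a tournament round that maximizes cell $v$ of its group, where $v$ is the packet's value. The *score* of a value $v'$ is the sum of the readings of cell $v'$ over all data slots of this packet.
> 2. The next $d$ digits of the packet are revealed, with padding if none remain. The values consistent with the revealed digits are ranked by score, with ties in a fixed order.
> 3. Two *status bits* say whether $v$ ranks first, second, or neither. In the first two cases the packet is complete.
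>
> Let $n_i(j)$ be the number of packets of stream $i$ completed in the first $j$ periods. Each new packet comes from the first stream with the largest *backlog* $b_i(j)=\eta_ij-n_i(j)\ln M$.

**Lemma 2.** Suppose that revealed digits and status bits arrive without error, and that
$$\eta_1+\dots+\eta_k<g_k:=d\ln2+J\big(\kappa_ka-\tfrac k2\ln2\big),\qquad k=1,\dots,n. \tag{8}$$
Then, for large $M$, we have $\mathsf E\,M^{-2n_i(j)}\le Ce^{-2\eta_ij}$ for all $i$ and $j$.

Sending the revealed digits and status bits in the clear gives the following result.

**Theorem 2.** If $0<\Lambda\le R$ and (4) holds, there is an $(R,\Lambda)$-realization with bounded key lengths for which $\mathsf E\|\mathbf x(t)\|^2\to0$ exponentially.

Lemma 2 and Theorem 2 are proved in Appendix C.

### 4.3 A Perfectly Secret Realization

For $\Lambda=0$ we take $d=0$ and encrypt the status bits. They can then be misread, which destroys synchronization. The sensor repairs this through the control cell, whose readings are also noisy.

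Put
$$\Gamma=11(m+1),\qquad q=9\Gamma+8,\qquad J=m^2(1+2q).$$
The actuator stores readings on a *tape* of slots. One period consists of $J$ data slots, then $m$ idle slots, then $mq$ slots for each of the two status bits.

A status slot maximizes or minimizes the first cell of its group according to the bit $\varsigma\in\{\pm1\}$. An idle slot maximizes that cell and is ignored. Let $y'=\operatorname{clip}(\text{reading}/(\rho s))$ for each slot of a status bit. The bit is decoded as the sign of $\sum y'$, and it *fails* if $\varsigma\sum y'\le0$.

The tape is initially *valid*. A valid tape becomes *invalid* when a failed status bit is completed, and becomes valid again once every slot of that bit has been erased. The *valid prefix* is the whole tape if it is valid, and otherwise the part before the failed bit. Only the sensor knows whether the tape is valid.

> **Rewinding protocol.** Start with an empty tape and $D=0$. Each *frame* is one tournament of depth $m$.
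>
> 1. Both parties compute $z=\min\{1,D/m\}$, $j=\max\{1,\lceil mz^2\rceil\}$ and $\zeta=j/m$.
> 2. If the tape is valid, the sensor maximizes the control cell in rounds $1,\dots,j$ and uses the other rounds for the next $m-j$ slots. If it is invalid, the sensor minimizes the control cell in all rounds.
> 3. The actuator appends the readings of groups $j+1,\dots,m$ to the tape. With $y=\operatorname{clip}\big(\text{control reading}/(\rho s\sqrt m)\big)$, it sets $D\leftarrow(D-y-\zeta/6)_+$.
> 4. If $D>2m+1$, the actuator erases the last $6m$ slots, or all slots if there are fewer, and sets $D\leftarrow D-1$.

The idle slots ensure that the contents of a frame depend only on readings from earlier frames. The actuator forms $\hat{\mathbf x}_0$ by decoding its whole tape as a run of the reference protocol. It treats an undefined status as "neither".

The variable $D$ measures the actuator's doubt. A fraction of about $z^2$ of a frame moves the control reading by $z$, so small doubts are cheap to remove.

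Let $G_r$ be the length of the valid prefix after $r$ frames, in units of $m$ slots.

**Lemma 3.** For fixed $m$ and all large $a$,
$$\mathsf E\exp\big(2\kappa_1ma\,(r-G_r)\big)\le e^{10ar}\qquad\text{for all }r.$$

A frame costs about $ma$ nats, so the relative loss is $O(1/m)$.

**Theorem 3.** If $H_k<\kappa_kR$ for every $k$, there is a perfectly secret $(R,0)$-realization with bounded key lengths for which $\mathsf E\|\mathbf x(t)\|^2\to0$ exponentially. Its entire ciphertext sequence is independent of $(\mathbf x(t),\mathbf u(t))_{t\ge0}$.

Lemma 3 is proved in Appendix D, and Theorem 3 in Appendix E.

## 5 Rate vs Key Error Trade-off

### 5.1 Critical Values

Solving (4) for $R$ and for $\rho^2$ gives the following consequence of Theorems 1–3.

**Corollary 1.** Let Assumption 1 or 2 hold.

**(i)** The infimum of the rates of perfectly secret stabilizing realizations is
$$R^*(p)=\frac1{(1-2p)^2}\max_{1\le k\le n}\Big(1+\frac{8p(1-p)}k\Big)H_k .$$

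**(ii)** Let $R>\max\{\Lambda,H_n\}$ and $\hat H_k=(H_k-\Lambda)_+$. A stabilizing $(R,\Lambda)$-realization exists for $0<p<p^*$, and none exists for $p^*<p<\frac12$, where
$$p^*=\frac12\left(1-\max_{1\le k\le n}\sqrt{\frac{(k+2)\hat H_k}{k(R-\Lambda)+2\hat H_k}}\right).$$

Key agreement followed by a one-time pad suggests the rate $H_n/\rho^2$. If $H_n>0$, the ratio of $R^*(p)$ to this rate lies between $1+2\sigma^2/n$ and $1+2\sigma^2$. For a single unstable mode it tends to three as $p\to\frac12$.

### 5.2 Numerical Examples

The following plants all have a topological entropy of two bits. At $p=\frac14$, the rate $H_n/\rho^2$ is eight bits for each.

| Moduli of the unstable eigenvalues | $R^*(1/4)$, bits per step |
|---|---|
| $4$ | 20 |
| $2,\ 2$ | 14 |
| $\sqrt2$, four times | 11 |

For its robot-arm example, [1] quotes an unstable eigenvalue of $1.15$ and a sufficient threshold of about $0.025$. With that single unstable eigenvalue and perfect secrecy, Corollary 1 gives:

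| $R$, bits per step | 0.5 | 1 | 10 | 30 |
|---|---|---|---|---|
| $p^*$ | 0.091 | 0.172 | 0.379 | 0.429 |

The discretized matrix as printed in [1] has eigenvalues $1,1,0.9$, and for it $p^*=\frac12$ at every positive rate. These comparisons concern noise tolerance only, since the realization in [1] is memoryless and far cheaper to compute.

## 6 Conclusions

We have determined, up to its boundary, the region of ciphertext rates, leakage rates and key-error probabilities in which $\mathsf{QEC}$ can stabilize a disturbance-free linear plant under the exposure of earlier keys. Longer keys cannot enlarge the region, and neither can collective measurements on the depolarized pairs of one step. Exact secrecy costs no more rate than vanishing leakage.

The constructions rely on long keys, bursts and exact state measurements. The corresponding regions with process noise, a peak-rate limit or quantum memory are not determined here.

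# Appendix

## A Proof for Theorem 1

It suffices to work under Assumption 2. We may assume $|\lambda_k|\ge1$. The remaining cases follow from these or are trivial, because $\kappa_k$ increases with $k$ and the left side of the theorem is nonnegative.

Let $\overline{\operatorname{tr}}$ be the normalized trace, and let $\mathcal D_\rho(X)=\rho X+(1-\rho)\overline{\operatorname{tr}}(X)I$ on one qubit. We use [13, Theorem 4], which extends Borell's classical inequality: for $X\succeq0$ on $w$ qubits, $0<\alpha\le\beta<1$ and $\rho^2\le(1-\beta)/(1-\alpha)$,
$$\Big(\overline{\operatorname{tr}}\big[\mathcal D_\rho^{\otimes w}(X)^\alpha\big]\Big)^{1/\alpha}\ge\big(\overline{\operatorname{tr}}\,X^\beta\big)^{1/\beta}. \tag{9}$$
Take $\kappa=\kappa_k$, $\alpha=k/(k+2)$ and $\beta=1-\rho^2(1-\alpha)$. Then
$$\frac\alpha\beta=\frac k{k+2\sigma^2}=1-(1-\alpha)(1-\kappa). \tag{10}$$
Condition on $\omega$ throughout. All bounds will be uniform in $\omega$.

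**One step.** Let $O_t$ consist of $C_t$ and the actuator's measurement outcome. Condition on $\mathbf x(0)=x$ and $O_0,\dots,O_{t-1}$.

The new pairs are independent of the past. Averaging over the sensor's private data therefore gives measurement operators $0\preceq E_c\preceq I$ for the ciphertext. By (3),
$$P_c:=\overline{\operatorname{tr}}E_c\le e^{\ell_t}Q_t(c).$$
The actuator's measurement $\{M_y^c\}_y$ does not depend on $x$. The conditional law of $O_t$ is
$$W(c,y)=\overline{\operatorname{tr}}(M_y^cX_c),\qquad X_c=\mathcal D_\rho^{\otimes w_t}(E_c^{\top}).$$
Define
$$\mu_t(c,y)=Q_t(c)^{1-\kappa}L_t^{-\kappa}\,\overline{\operatorname{tr}}M_y^c .$$
This measure does not depend on $x$, and its mass is at most one by Hölder's inequality.

Apply Jensen's inequality to the spectral distribution of $X_c$ in the state $M_y^c/\operatorname{tr}M_y^c$. Then use (9) and $E_c^\beta\succeq E_c$. This gives
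$$\sum_yW(c,y)^\alpha(\overline{\operatorname{tr}}M_y^c)^{1-\alpha}\ge\sum_y\overline{\operatorname{tr}}(M_y^cX_c^\alpha)=\overline{\operatorname{tr}}X_c^\alpha\ge P_c^{\alpha/\beta}.$$
By (10),
$$\sum_{c,y}W^\alpha\mu_t^{1-\alpha}\ge\sum_{c:P_c>0}P_c\Big[\big(Q_t(c)/P_c\big)^{1-\kappa}L_t^{-\kappa}\Big]^{1-\alpha}\ge e^{-(1-\alpha)(\kappa\ln L_t+(1-\kappa)\ell_t)}. \tag{11}$$

**Many steps.** Let $P_x$ be the law of $o=(O_0,\dots,O_{t-1})$ given $x$, and let $\mu$ be the product of the kernels $\mu_0,\dots,\mu_{t-1}$. Applying (11) backwards in time yields
$$\sum_oP_x(o)^\alpha\mu(o)^{1-\alpha}\ge e^{-(1-\alpha)S_t},\qquad S_t=\sum_{j<t}\big(\kappa\ln L_j+(1-\kappa)\ell_j\big). \tag{12}$$

The inputs are functions of $o$, so $\mathbf x(t)=\mathbf A^tx-\mathbf g(o)$ for some function $\mathbf g$. Let $\varphi$ be the density of $\mathbf x(0)$, and let $\psi(x,o)=1+\|\mathbf A^tx-\mathbf g(o)\|^2$. Integrate (12) against $\varphi$ and apply Hölder's inequality. Since $\alpha/(1-\alpha)=k/2$,
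$$e^{-S_t}\le(\mathsf E\psi)^{k/2}\sum_o\mu(o)\int\varphi(x)\,\psi(x,o)^{-k/2}\,dx. \tag{13}$$

Let $s_1\ge\dots\ge s_n$ be the singular values of $\mathbf A^t$. Weyl's inequality gives $s_1\cdots s_k\ge e^{tH_k}$. In singular coordinates, keep only the first $k$ squares in $\psi$ and substitute $v_i=s_ix_i-g_i$ for $i\le k$. The vector $v$ ranges over a subset of a ball of radius at most $C\|\mathbf A\|^t$ in $\mathbb R^k$. The integral of $(1+\|v\|^2)^{-k/2}$ over such a ball is largest when the ball is centered, and is at most $C(1+t)$.

The integral in (13) is therefore at most $C(1+t)e^{-tH_k}$, uniformly in $o$. Hence
$$1+\mathsf E\|\mathbf x(t)\|^2\ge\left(\frac{e^{tH_k-S_t}}{C(1+t)}\right)^{2/k}.$$
Since $\limsup S_t/t\le\Lambda+\kappa(R-\Lambda)$, the theorem follows. $\square$

## B Proof for Lemma 1

**(i)** The automorphisms of the $L$-ary tournament tree act transitively on the blocks. They preserve the joint law of the keys and commute with the selection rule. The joint law of the winning index and the winning contents is therefore the same for every index.

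**(ii)** After each round the survivors are independent and identically distributed, and each has independent cells. This follows by induction, because selecting on one cell does not affect the others. An initial run of $j$ rounds selects an extreme among $L^j$ control cells. Each later round selects an extreme among $L$ cells not used before. Negating all signs exchanges maxima and minima.

**(iii)** By the central limit theorem, as $\nu\to\infty$ the variable $Y_j$ converges in law to $\rho X_j^*+\sigma Z$. Here $X_j^*$ is the maximum of $L^j$ standard Gaussians and $Z$ is an independent standard Gaussian. For large $a$ and all $j\le m$,
$$\mathbb P(X_j^*<s\sqrt j)\le\exp\big(-L^j\,\mathbb P(Z\ge s\sqrt j)\big)\le\exp\big(-e^{a/(2m)}\big)=:\delta_a .$$
By the Cauchy–Schwarz inequality,
$$\mathsf Ee^{-\lambda\rho X_1^*}\le e^{-\lambda\rho s}+e^{\lambda^2}\sqrt{\delta_a}.$$
Since $\delta_a$ decays faster than any exponential in $a$, the limit laws satisfy (5) and (6) with $3/2$ in place of $2$ when $a$ is large.

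Fix such an $a$. The limiting distribution functions are continuous, so convergence to them is uniform. The moment generating functions converge uniformly on bounded intervals, because $\mathsf Ee^{\lambda Y_1}\le Le^{\lambda^2/2}$ for all real $\lambda$ and all $\nu$. Thus (5) and (6) hold for large $\nu$. $\square$

## C Proofs for Lemma 2 and Theorem 2

**Duration of a packet.** Condition on $\mathbf x(0)$ and on the history before a packet. Let $\tau$ be its number of periods. Fix $k$, and put $\theta=2/k\le2$ and $\lambda=\rho s/(1+\theta\sigma^2)$.

Imagine continuing the packet for $j$ periods, and let $U$ be the true value's score. At most $M2^{-jd}$ wrong values remain. Since $\mathsf Ee^{\lambda Y_0}\le e^{\lambda^2/2}$, given $U$ each of them independently reaches the score $U$ with probability at most
$$\pi=e^{-\lambda U+jJ\lambda^2/2}.$$
The event $\tau>j$ requires two of them to do so. Its conditional probability is at most
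$$\min\{1,(M2^{-jd}\pi)^2\}\le(M2^{-jd}\pi)^\theta .$$
Take expectations using (6) at $\theta\lambda\le2s$. Since
$$\tfrac12\theta\lambda^2-\theta\lambda\rho s+\tfrac12\theta^2\lambda^2\sigma^2=-\theta\kappa_ka,$$
we obtain $\mathbb P(\tau>j)\le M^\theta e^{-\theta g_kj}$.

It follows that $\tau$ is stochastically dominated by $1+(\ln M)/g_k$ plus an exponential variable of rate $\theta g_k$. Write $\bar\eta_k=\eta_1+\dots+\eta_k<g_k$. For large $M$ and every $k$,
$$\mathsf Ee^{\theta\bar\eta_k\tau}\le\frac{e^{\theta\bar\eta_k}M^{\theta\bar\eta_k/g_k}}{1-\bar\eta_k/g_k}\le\frac{M^\theta}4. \tag{14}$$

**Scheduling.** At the start of packet $l$, define
$$V_l=\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}M^{2|S|}\exp\Big(\frac2{|S|}\sum_{i\in S}b_i\Big),$$
and let $i^*$ be the stream served.

If $i^*\in S$, then (14) shows that the term for $S$ is multiplied in expectation by at most $1/4$. If $i^*\notin S$, it is multiplied by at most $M^2/4$. Adding $i^*$ to $S$ cannot lower the average backlog. So in the second case the expected new term is at most a quarter of the old term for $S\cup\{i^*\}$. Summing gives $\mathsf EV_{l+1}\le\frac12\mathsf EV_l$.

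During packet $l$, of duration $\tau_l$, we have $e^{2b_i}\le V_le^{2\eta_1\tau_l}$. By (14) with $k=1$,
$$e^{2\eta_ij}\,\mathsf EM^{-2n_i(j)}=\mathsf Ee^{2b_i(j)}\le\sum_{l\ge0}2^{-l}V_0M^2<\infty .$$
This proves Lemma 2.

**From estimation to stabilization.** Suppose that, for some $\varepsilon>0$ and every Jordan coordinate $i$,
$$\mathsf E\,\big|[\mathbf x(0)-\hat{\mathbf x}_0(t)]_i\big|^2\le Ce^{-(2h_i+\varepsilon)t}. \tag{15}$$
The image of the $i$th basis vector under $\mathbf A^t$ has norm at most $C(1+t)^ne^{h_it}$. By (1) and (7),
$$\mathbf x(t+1)=(\mathbf A+\mathbf B\mathbf K)\mathbf x(t)-\mathbf B\mathbf K\mathbf A^t\big(\mathbf x(0)-\hat{\mathbf x}_0(t)\big)+e^{-t}I_t\mathbf B\mathbf u_* .$$
The last two terms decay exponentially in mean square. Since $\mathbf A+\mathbf B\mathbf K$ is Schur stable, so does $\mathbf x(t)$.

**Parameters for Theorem 2.** By (4), we can choose $\Lambda'\in(0,\Lambda)$, $\varepsilon>0$ and $m$ such that
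$$H_k+k\varepsilon<\Lambda'+\kappa_k\frac{R-\Lambda'}{1+2/m}\qquad\text{for all }k. \tag{16}$$
Let a period last $T$ time steps, and set
$$J=1,\qquad a=\frac{(R-\Lambda')T}{1+2/m},\qquad d=\Big\lfloor\frac{\Lambda'T}{\ln2}\Big\rfloor-2,\qquad\eta_i=(h_i+\varepsilon)T .$$
The first step of a period carries one tournament of depth one. The second carries the $d$ digits and two status bits in the clear. The other steps have $L_t=1$.

For large $T$ we have $\ln L\le(1+2/m)a$, so the rate is at most $R$. By Lemma 1(i), only the second step leaks, and it leaks at most $(d+2)\ln2\le\Lambda T$. As $T\to\infty$, the ratio $g_k/T$ tends to the right side of (16), so (8) holds for large $T$.

After $j$ periods the error in coordinate $i$ is at most $CM^{-n_i(j)}$. Lemma 2 now gives (15). $\square$

## D Proof for Lemma 3

We bound $r-G_r$ on every sample path by a sum of noise costs.

**Costs.** Charge the control reading $(z-y)_+^2$ if the frame starts with a valid tape, and $(1+y)^2$ otherwise. In a frame that starts valid, also charge each status slot $(1-\varsigma y')^2/m$.

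There are at most $m$ costs per frame, and given the past they are independent by Lemma 1(ii). By (5) and $j\ge mz^2$, each satisfies
$$\mathbb P(\text{cost}\ge v\mid\text{past})\le2e^{-\xi v},\qquad\xi=m\rho^2a/\sigma^2. \tag{17}$$
Clipping restricts the deviations to the range covered by (5). If a status bit fails, then $\sum(1-\varsigma y')\ge mq$ over its $mq$ slots. By the Cauchy–Schwarz inequality, those slots cost at least $q$ in total.

**Potential.** Let $N$ and $G$ be the lengths of the tape and of its valid prefix, in units of $m$ slots. Let $W$ be the total cost of the status slots now in the valid prefix. Put
$$f(D)=\min\{2,D_+/m\},\qquad F(D)=2\int_0^Df,$$
and define
$$\Phi=\tfrac23(r-G)+W+\Psi,\qquad
\Psi=\begin{cases}F(D),&\text{tape valid},\\[2pt] \Gamma-\frac43D+\frac29(N-G),&\text{tape invalid}.\end{cases}$$
We always have $D\le2m+2$, so $\Psi\ge0$. Initially $\Phi=0$.

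We claim that a frame increases $\Phi$ by at most its costs plus $3/m$. Every frame is composed of the following transitions.

*(a) Steps 1–3 with a valid tape, before any failure is registered.* Here $r-G$ increases by $\zeta$, and $W$ increases by the new status costs. Write $f=f(D)$ and $\Delta=-y-\zeta/6$. We have $|\Delta|\le7/6$ and
$$F\big((D+\Delta)_+\big)=F(D+\Delta)\le F(D)+2f\Delta+\Delta^2/m .$$
Using $2f(z-y)\le f^2+(z-y)_+^2$ and $\zeta\le z^2+1/m$, the change in $\Phi-W$ is at most
$$\tfrac23\zeta-2f\big(y+\tfrac\zeta6\big)+\tfrac2m\ \le\ (z-y)_+^2+\Big[f^2-2fz+\tfrac{2-f}3z^2\Big]+\tfrac3m .$$
If $f\le1$, then $z=f$ and the bracket equals $-f^2(1+f)/3$. If $1\le f\le2$, then $z=1$ and it equals $(f-2)(f-\frac13)$. It is nonpositive in both cases.

*(b) A failure is registered.* The valid prefix is cut back to the start of the failed bit, so $N-G\le q+1$ afterwards. Also $W$ falls by at least $q$. The change in $\Phi$ is at most
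$$\big(\tfrac23+\tfrac29\big)(q+1)+\Gamma-q=0 .$$

*(c) Steps 1–3 with an invalid tape.* Here $G$ and $W$ are unchanged, $N$ increases by $1-\zeta$, and $D$ changes by at least $-y-\zeta/6$. The change in $\Phi$ is at most
$$\tfrac23+\tfrac43\big(y+\tfrac\zeta6\big)+\tfrac29(1-\zeta)=\tfrac43(1+y)-\tfrac49\le(1+y)^2 .$$

*(d) An erasure that does not change validity.* If the tape is valid, $G$ falls by at most $6$ and $W$ does not increase. Meanwhile $F(D)$ falls by $4$, because $F'=4$ on $[2m,\infty)$. If the tape stays invalid, $N$ falls by exactly $6$ and $D$ by $1$, leaving $\Psi$ unchanged. In both cases $\Phi$ does not increase.

*(e) An erasure that restores validity.* The term $\frac23(r-G)$ increases by at most $4$, and $W$ does not increase. The new $\Psi$ is at most $4(2m+1)$. The old $\Psi$ is at least
$$\Gamma-\tfrac83(m+1)\ge8(m+1)=4+4(2m+1).$$
Again $\Phi$ does not increase.

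This proves the claim. If $Z_r$ is the total cost of the first $r$ frames, then
$$\tfrac23(r-G_r)\le Z_r+3r/m . \tag{18}$$

**Expectation.** Let $\chi=3\sigma^2/(1+2\sigma^2)$. Then $\chi<1$ and $\chi\xi=3\kappa_1ma$. By (17), each cost satisfies
$$\mathsf E\big[e^{\chi\xi\cdot\text{cost}}\mid\text{past}\big]\le\frac2{1-\chi}.$$
Multiplying (18) by $\chi\xi$ and exponentiating gives
$$\mathsf Ee^{2\kappa_1ma(r-G_r)}\le\Big(\frac2{1-\chi}\Big)^{mr}e^{9\kappa_1ar}\le e^{10ar}$$
for large $a$. $\square$

## E Proof for Theorem 3

**Parameters.** Choose $\varepsilon>0$ and then $m$ so that $10R/m\le\varepsilon$ and
$$H_k+k\varepsilon<\kappa_kR\,\frac{m^2}{(m+1)(m+2)}\qquad\text{for all }k. \tag{19}$$
Send one frame every $T=\lceil(m+2)a/R\rceil$ steps, and nothing in between. For large $a$ we have $m\ln L\le(m+2)a$, so the rate is at most $R$. Also $10a\le\varepsilon T$.

A period occupies $\Pi=(m+1)(1+2q)$ tape units. Set $\eta_i=(h_i+\varepsilon)T\Pi$. As $a\to\infty$, the ratio $g_k/(T\Pi)$ tends to the right side of (19). Fix $a$ large enough for (8) and Lemmas 1 and 3. Then fix $\nu$ by Lemma 1 and $M$ by Lemma 2. From $\eta_1<g_1\le J\kappa_1a$ and $J\le m\Pi$ we get
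$$(h_1+\varepsilon)T\le\kappa_1ma . \tag{20}$$

**Rewinding does not bias the data.** By Lemma 1(ii), the readings that affect the valid prefix can be generated from three independent families of independent variables, all independent of $\mathbf x(0)$:

1. For each frame, copies of $Y_1,\dots,Y_m$. One of them, with the appropriate sign, is the control reading.
2. For each frame and round, a copy of $Y_1$. If the sensor sends a status bit $\varsigma$ there, the reading is $\varsigma$ times this copy.
3. For each frame and round, one copy of $Y_1$ and $M-1$ copies of $Y_0$. If the sensor sends data there, these are the readings of the true and the wrong values.

The type of a slot depends only on its tape position. Whether a status bit fails depends on the copies in family 2 and not on the bit's value. Hence families 1 and 2 determine the evolution of $(N,G,D)$, and they determine which frame and round wrote each tape position.

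Condition on these two families. The data slots in the valid prefix after $r$ frames then carry distinct, fixed members of family 3, which remain independent. Each slot was written according to the reference protocol from the preceding part of the tape, and that part has not changed since. All completed status bits in the prefix are correct. The prefix therefore contains a run of $\lfloor G_r/\Pi\rfloor$ periods of the reference protocol, and Lemma 2 applies to it.

**Estimation error.** The rest of the tape can only append further digits to those decoded correctly. By Lemma 2, (20) and Lemma 3, the mean-square error in coordinate $i$ after $r$ frames is at most
$$C\,\mathsf Ee^{-2(h_i+\varepsilon)TG_r}\le Ce^{-2(h_i+\varepsilon)Tr}\,\mathsf Ee^{2\kappa_1ma(r-G_r)}\le Ce^{-(2h_i+\varepsilon)Tr}.$$
This is (15), so $\mathsf E\|\mathbf x(t)\|^2$ decays exponentially.

**Secrecy.** By Lemma 1(i), each ciphertext is uniform given $\mathcal F_t$ and the contents of its winning block. Thus (3) holds with $\ell_t=0$. The sensor's assignments, the inputs and the states are functions of $\mathbf x(0)$ and the winning contents, and do not involve the winning indices. By induction over frames, the ciphertexts are independent and uniform, and jointly independent of the whole state and input trajectory. $\square$
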